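# A Cubic Lower Bound for the Iterative Solution of Rectangular Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1$ and $T_2$ be operators of norm at most one between two complex Hilbert spaces, and suppose that $T_1x=\lambda T_2x$ has a nonzero solution with $|\lambda|\le1$. We determine, up to constant factors, how many products with these operators and their adjoints are needed in the worst case to reach a small residual $\varepsilon$. The number is of order $\varepsilon^{-3}$ for deterministic methods in infinite dimensions, started within a fixed distance $\rho\le\frac12$ of a unit eigenvector. It is of order $\varepsilon^{-3}\log d$ for randomized methods applied without an initial guess to $2d\times d$ matrices, provided $d$ exceeds a fixed power of $1/\varepsilon$. The examples satisfy the nondegeneracy condition of McCormick's local convergence theorem. They show that no deterministic method can guarantee his convergence factor on a neighborhood of fixed size.

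## I. Introduction

The generalized eigenvalue problem

$$T_1x=\lambda T_2x,\qquad T_1,T_2:H_1\to H_2, \tag{1}$$

has been studied for some time without the assumption that the operators are square (cf. [3, 10, 13]). McCormick [10] solves it by a gradient iteration which drives to zero the distance from $T_1x$ to the line through $T_2x$. His Theorem 4 gives the asymptotic convergence factor $(1-\gamma^2/M^2)^{1/2}$, where $\gamma$ measures the nondegeneracy of the solution and $M$ bounds a derivative. For normalized operators, $O(\gamma^{-2})$ iterations therefore reduce the error by any fixed factor, once the iterates are in a sufficiently small neighborhood of the solution. The size of this neighborhood is not specified, and the paper ends by suggesting that the method can be accelerated.

Our purpose is to show how far such a result can be extended. From an initial guess at a fixed distance, however small, every deterministic method can be made to spend of order $\gamma^{-3}$ steps before it has reduced the error by a certain absolute factor (Theorem 3). A cubic bound also holds for randomized methods without an initial guess, in sufficiently large dimension (Theorem 4). In terms of the residual, both bounds are attained by trying the points of a grid of shifts one after another (Theorem 1). For a standard eigenvalue problem, one Krylov space serves all shifts. For a rectangular pencil, sharing work between shifts gains only a constant factor in the worst case.

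The closest lower bounds concern a single operator. Kuczyński [9] and Chou [6] found the order $\varepsilon^{-1}$ for computing an eigenpair of a symmetric matrix with residual $\varepsilon$ deterministically. Simchowitz, El Alaoui and Recht [12] found the order $r\log d/\sqrt{\mathrm{gap}}$ for $r$ leading eigenvectors by randomized methods. With $r=1$ and gap $\varepsilon^2$, this corresponds to the cost of one shift in (1). Recent bounds for linear systems and low-rank approximation are given in [7, 14]. In [12, 14] the cost is multiplied by the number of vectors requested. Here one vector is requested, and the multiplier $\varepsilon^{-2}$ comes from the unknown scalar $\lambda$. We know of no earlier bound that captures this factor.

Several of our tools are not new. The adversary of Section IV follows Nemirovsky and Yudin [11]. Section V adapts the reduction to block Krylov spaces of Chewi et al. [5], and the idea in [12] of following the overlap with a planted vector. The weight in Section III was suggested by the Fourier method of Bhatia, Davis and McIntosh [2]. The new ingredients are the pencil itself and a trace estimate which adds up the work done for different shifts.

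## II. Some Preliminaries

All spaces are complex. We write $y^*x$ for the inner product, $P_V$ for the orthogonal projection onto $V$, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Constants implied by $O(\cdot)$ are absolute. The *residual* of $x\ne0$ is

$$\operatorname{res}(x)=\min_{\mu\in\mathbb C}\|T_1x-\mu T_2x\|/\|x\|.$$

If $\|T_2\|\le1$, then on the constraint set $\|T_2x\|=1$ of [10] the residual is at most the quantity that McCormick drives to zero.

**Definition.** A pencil is *admissible* if $\|T_1\|,\|T_2\|\le1$ and $T_1u=\lambda T_2u$ for some $|\lambda|\le1$ and some unit vector $u$. It is *$\gamma$-regular* if, in addition, $\lambda$ is its only eigenvalue and

$$\operatorname{dist}\big((T_1-\lambda T_2)v,\ \mathbb C\,T_2u\big)\ge\gamma\|v\|\qquad\text{for all }v\perp u. \tag{2}$$

Inequality (2) is condition (36) of [10], written for errors orthogonal to $u$. The two constants are comparable when $\|T_2u\|$ is bounded below.

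**Definition.** In one *step*, a method chooses $x\in H_1$ and $y\in H_2$ and receives $T_1x$, $T_2x$, $T_1^*y$ and $T_2^*y$. After its last step it returns a nonzero vector. Its choices and output are arbitrary Borel functions of the earlier answers. For a *randomized* method they may also depend on an independent random variable.

Throughout the paper $\theta=\sqrt5/2$. A *Gaussian* vector in $\mathbb C^m$, or matrix of order $m$, has independent centered complex normal entries of variance $1/m$. We use two known facts.

i) (Carleman [4].) If $Q$ is strictly triangular, then

$$\|(I-Q)^{-1}\|^2\le\exp(1+\|Q\|_F^2). \tag{3}$$

Indeed, the singular values $s_1\ge\dots\ge s_k$ of $I-Q$ have product 1 and sum of squares $k+\|Q\|_F^2$. Now use $s_k^{-2}=\prod_{i<k}s_i^2\le\exp\sum_{i<k}(s_i^2-1)$.

ii) There are constants $c>0$ and $0<s_0\le\theta-1$ such that a Gaussian matrix $G$ of large order $m$ satisfies, with probability at least $1-e^{-cm}$,

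$$\|G\|\le3,\qquad \|(G-\theta)x\|\ge s_0\|x\|\quad\text{for all }x. \tag{4}$$

This follows from the theorem that $\limsup_m\|G^k\|\le k+1$ almost surely for each fixed $k$ (Bai and Yin [1]; the complex Gaussian case also follows from [8]). Choose $k$ with $k+2\le\theta^k/2$. The Neumann series then bounds $(G-\theta)^{-1}$ with probability tending to one. Gaussian concentration, applied to the extreme singular values, makes the failure probability exponentially small.

The next theorem is a routine application of polynomial filtering. We include it to fix the bounds that are to be matched.

**Theorem 1.** *Let $0<\varepsilon<1$ and let the pencil be admissible. Given a unit vector $x_0$ with $\|x_0-u\|\le\frac12$, a deterministic method reaches residual at most $\varepsilon$ in $O(\varepsilon^{-3})$ steps. If $\dim H_1=d\ge2$, a randomized method without an initial guess does so in $O(\varepsilon^{-3}\log d)$ steps with probability at least $1-1/d$.*

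*Proof.* Let $k$ be the least odd integer with $k\ge16/\varepsilon$. Then $p(t)=\sin(k\arcsin t)/(kt)$ is an even polynomial of degree $k-1$. It satisfies $p\ge\frac12$ on $[0,1/k]$ and $|p(t)|\le1/(kt)$ on $(0,1]$.

Take a $1/(2k)$-net of the closed unit disc with $O(k^2)$ points. For each point $\mu$ put $L=(T_1-\mu T_2)/2$ and compute $y=p(|L|)^lx_0$, where $|L|=(L^*L)^{1/2}$. Return the nonzero $y$ of least residual. The cost is $O(k^3l)$.

Suppose that for some $\mu$ the component of $x_0$ in the spectral subspace $|L|\le1/k$ has norm at least $2^{-l}$. Then $\|y\|\ge4^{-l}$, and splitting the spectrum at $4/k$ gives

$$\|Ly\|\le(4/k)\|y\|+(4/k)4^{-l}\le(8/k)\|y\|.$$

Hence $\operatorname{res}(y)\le\varepsilon$. For the $\mu$ nearest to $\lambda$ we have $\|Lu\|\le1/(4k)$, so $u$ lies within $\frac14$ of that subspace. Thus $l=2$ suffices in the first case. In the second, take $x_0$ uniform on the sphere and $l=\lceil\log_2d\rceil$. A fixed component of $x_0$ has modulus less than $1/d$ with probability at most $1/d$. ∎

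## III. The Example

In the pencil constructed here, the value of $\lambda$ selects one of about $h^{-2}$ operators $A_j$. A solution exists if $WA_j$ has the eigenvalue $\theta$, where $W$ is unitary. The method sees $W$ only through an ill-conditioned resolvent.

Fix $0<h\le\frac12$ and put $r=1-h$. Let $\Lambda$ be the set of Gaussian integers $j$ with $|hj|\le1$. Its cardinality $K$ satisfies $h^{-2}\le K\le9h^{-2}$. Let $H$ be a Hilbert space, $W$ a unitary operator on $H$, and $A_j$, $j\in\Lambda$, operators on $H$ of norm at most 5. Put

$$B=h(I+rW)^{-1},\qquad\text{so that}\quad\|B\|\le1,\quad\|B^{-1}\|\le2/h.$$

On the unit square $\Sigma\subset\mathbb C$ centered at the origin let $\chi_j(\xi)=\exp(2\pi i\operatorname{Re}\bar j\xi)$. The operator $D=(\pi i)^{-1}\partial/\partial\bar\xi$ satisfies $D\chi_j=j\chi_j$. For vector-valued functions define

$$\|f\|_*^2=\int_\Sigma\|f(\xi)\|^2\,|\xi|^{-1}\,d\xi,$$

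where $d\xi$ denotes area. The weight is at least 1 and its integral is at most 4. Let $H_1$ consist of the polynomials $f=\sum_{j\in\Lambda}f_j\chi_j$, with $f_j=(x_j,y_j)\in H\oplus H$, under the Hilbert norm

$$\|f\|^2=\|f\|_*^2+\|hDf\|_*^2+\|f(0)\|^2.$$

A monomial satisfies $\|f_j\|\le\|f_j\chi_j\|\le3\|f_j\|$.

Let $H_2$ be the direct sum of the same polynomials under $\|\cdot\|_*$, the space $H^\Lambda$, and $H$. Writing $f(0)=(x^\circ,y^\circ)$, define

$$6T_1f=\Big(hDf,\ (A_jx_j-\theta y_j)_{j\in\Lambda},\ B(y^\circ+rx^\circ)-hy^\circ\Big),\qquad 6T_2f=(f,0,0). \tag{5}$$

Both operators have norm at most 1. The last component of $6T_1f$ equals $rB(x^\circ-Wy^\circ)$. The spaces do not depend on $W$ or the $A_j$. Consequently, *a step can be answered with one product by each of $B$, $B^*$, $A_j$ and $A_j^*$, $j\in\Lambda$.*

**Lemma 1.** *Let $\zeta\in\mathbb C$, let $k$ be a nearest Gaussian integer, and let $\tilde f$ be $f\in H_1$ with its $k$-th term, if any, removed. Then $\|\tilde f\|=O(R)$, where $R=\|(D-\zeta)f\|_*$.*

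*Proof.* Put $f_k=0$ if $k\notin\Lambda$. Since $|j-k|\le2|j-\zeta|$, Parseval's identity gives

$$\sum_j|j-k|^2\|f_j\|^2\le4R^2,\qquad |k-\zeta|\,\|f_k\|\le R.$$

Thus $\varphi=\chi_{-k}\tilde f$ has Sobolev norm $O(R)$ in $W^{1,2}(\Sigma)$. So does $\chi_{-k}hD\tilde f$, because $|hj|\le1$. Now $W^{1,2}\subset L^6$ and $|\xi|^{-1}\in L^{3/2}$. Hölder's inequality therefore gives $\|\tilde f\|_*+\|hD\tilde f\|_*=O(R)$. The identity

$$\chi_kD\varphi=(D-\zeta)f+(\zeta-k)f_k\chi_k+(\zeta-k)\tilde f$$

then shows that $\|D\varphi\|_*=O(R)$. Finally, apply the Cauchy–Pompeiu formula to $\varphi$ times a fixed cutoff function. This yields

$$\|\tilde f(0)\|=\|\varphi(0)\|=O\Big(\int_\Sigma\frac{\|\varphi(\xi)\|+\|D\varphi(\xi)\|}{|\xi|}\,d\xi\Big)=O(R). \qquad∎$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that*

$$\|(WA_j-\theta)x\|\ge s_0\|x\|\qquad\text{for all }j\in\Lambda,\ x\in H. \tag{6}$$

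a) *Every nonzero $f\in H_1$ satisfies $\operatorname{res}(f)\ge c_0h$.*

b) *Let one $A_j$ be changed by an operator of rank one, so that its norm remains at most 5 and $WA_jx=\theta x$ for some $x\ne0$. Then the new pencil is $c_0h$-regular. Its eigenvalue is $hj$, its eigenvector $u$ is a multiple of $(x,W^*x)\chi_j$, and $\|T_2u\|\ge1/18$.*

*Proof.* a) Let $E=6\|(T_1-\mu T_2)f\|$ and apply Lemma 1 with $\zeta=\mu/h$. The first component in (5) gives $\|\tilde f\|=O(E/h)$, which suffices if $k\notin\Lambda$. Otherwise, the third component gives $\|x^\circ-Wy^\circ\|\le4E/h$, and hence $\|x_k-Wy_k\|=O(E/h)$. The second component now gives $\|(WA_k-\theta)x_k\|=O(E/h)$. By (6), $\|f_k\|=O(E/h)$, so that $\|f\|=O(E/h)$.

b) The first component forces any eigenvector to be a monomial $f_k\chi_k$, with eigenvalue $hk$. The other components say that $x_k=Wy_k$ and $WA_kx_k=\theta x_k$. So $hj$ is an eigenvalue, with the stated eigenvector, and there is no other.

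The new operator $L=T_1-hjT_2$ agrees with the old one on a hyperplane. By a), this hyperplane does not contain $u$. Given $v\perp u$, add a multiple of $u$ to move it into the hyperplane. This preserves $Lv$ and does not decrease the norm, so a) gives $\|v\|=O(\|Lv\|/h)$.

Let $\psi:H_2\to H\oplus H$ extract the $j$-th coefficient of the first component. Then $\|\psi\|\le1$, $\psi L=0$, and $\|\psi T_2u\|\ge1/18$. If $e=Lv-tT_2u$, it follows that $|t|\le18\|e\|$ and $\|Lv\|\le19\|e\|$. This proves (2), with $\gamma=c_0h$ for a suitable $c_0$. ∎

The next lemma says that $n$ products with $B$ are worth at most $2hn$ products with $W$, however the effort is spread among starting vectors. Let $\mathbb T$ be the unit circle with normalized measure, and put $\beta(z)=(1+rz)^{-1}$.

**Lemma 2.** *Let $F$ be a finite-dimensional Hilbert space with orthonormal basis $(\phi_i)$, identified with the constant functions in $L^2(\mathbb T;F)$. Let $\mathcal V$ be obtained from $F$ by successively adjoining vectors $\beta v$ or $\bar\beta v$, where $v$ belongs to the space reached so far. If at most $n$ vectors of each kind are adjoined, then for either sign*

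$$\sum_i\|P_{\mathcal V}(z^{\pm1}\phi_i)\|^2\le2hn. \tag{7}$$

*Proof.* By symmetry it suffices to treat the plus sign. Let $\Pi v=(\hat v(1),\hat v(2),\dots)$ be the sequence of Fourier coefficients of positive index, and let $J$ be the backward shift on such sequences. Then $\Pi F=0$ and $\Pi(\bar zv)=J\Pi v$. Therefore

$$(J+r)\Pi(\beta v)=J\Pi v,\qquad \Pi(\bar\beta v)=(I+rJ)^{-1}\Pi v.$$

By induction, the image under $\Pi$ of each intermediate space is $J$-invariant. Adjoining $\bar\beta v$ leaves this image unchanged. Adjoining $\beta v$ adds at most one dimension, and $J+r$ maps the new image into the old one.

Hence $\Pi\mathcal V$ has an orthonormal basis of at most $n$ vectors $w_l$ with $w_l^*Jw_l=-r$. The first entry of $w_l$ has squared norm $1-\|Jw_l\|^2\le1-r^2\le2h$. Since $\Pi$ is a contraction,

$$\|P_{\mathcal V}(z\phi_i)\|\le\|P_{\Pi\mathcal V}(\phi_i,0,0,\dots)\|.$$

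The squares on the right add up to the sum of the squared norms of these first entries. ∎

## IV. Deterministic Methods with an Initial Guess

In this section $H_1$ and $H_2$ are separable and infinite-dimensional.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le c$ and $0<\rho\le\frac12$, and let $x_0\in H_1$ be a unit vector. For every deterministic method taking $n\le c\gamma^{-3}$ steps there is a $\gamma$-regular pencil with*

$$\|u-x_0\|\le\rho,\qquad\|T_2u\|\ge c\rho, \tag{8}$$

*on which the output $\hat x$ satisfies*

$$\operatorname{dist}(u,\mathbb C\hat x)\ge c\rho,\qquad\operatorname{res}(\hat x)\ge c\rho\gamma.$$

*The method may know $\gamma$, $\rho$ and $x_0$.*

*Proof.* Take $h=12\gamma/c_0$ and $H=\ell^2$. If $c$ is small, then $h\le\frac12$ and $10h(n+1)\le K$. Fix a unit vector $b\in H$. Identify the given spaces with those of Section III so that $x_0$ is the normalized representer of the functional $f\mapsto b^*x^\circ$. This functional has norm at most 1. We add a last step in which the pencil is applied to the output.

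*The answers.* Let $\mathcal F=\mathcal F'\oplus\bigoplus_{j\in\Lambda}\mathcal F_j$, where all summands are separable and infinite-dimensional. On the model space $L^2(\mathbb T;\mathcal F)$ let $W$ be multiplication by $z$. Let $A_j^*$ be an isometry of the model space onto the constants in $\mathcal F_j$. Then $\|A_j\|=1$, so (6) holds.

We identify $H$ isometrically with the model space as the method proceeds. Send $b$ to a constant in $\mathcal F'$. Whenever a vector to be multiplied has a component orthogonal to all earlier vectors and answers, send its direction to a new unit vector of $\mathcal F'$, orthogonal to those already used. Compute each answer in the model, and pull it back using a new direction of $H$ if necessary.

To check that this is consistent, let $V$ be the span of $b$ and all vectors and answers so far. Let $Y_j$ be the span of the vectors multiplied by $A_j^*$, and put $F_j=A_j^*Y_j$. Let $F$ be spanned by the $F_j$ and the vectors of $\mathcal F'$ used so far. By induction, all functions in $V$ take their values in $F$, and $A_jV\subset Y_j\subset V$. In particular, each new vector of $\mathcal F'$ is orthogonal to $V$. At the end the identification extends to a unitary operator, so the answers are those of a fixed pencil (5). By Theorem 2a the output has residual at least $c_0h$.

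*The solution.* Products with $A_j$ add nothing to $V$, and products with $A_j^*$ add constants. The final $V$ therefore lies in a space of the kind treated in Lemma 2. The $F_j$ are mutually orthogonal, so

$$\sum_j\|P_VW^*P_{F_j}\|_F^2\le2h(n+1)\le K/5.$$

For some $j$ we thus have $\theta\|P_VW^*P_{F_j}\|\le\frac12$. By contraction, the equation

$$a=\theta A_j^*P_{Y_j}W^*(b+a)$$

has a solution $a\in F_j$ with $\|a\|\le2\theta$. Choose a unit vector $w\in\mathcal F'$ orthogonal to $F$, and set $x=b+a+w$. Then $b^*x=w^*x=1$ and $\|x\|^2\le7$. Both $w$ and $W^*w$ are orthogonal to $V$, and $A_jb=A_jw=0$. Hence $A_jx=\theta P_{Y_j}W^*x$. Replace $A_j$ by

$$\tilde A_j=A_j+\theta(I-P_{Y_j})W^*x\,w^*.$$

Then $W\tilde A_jx=\theta x$ and $\|\tilde A_j\|\le4$. Moreover, $\tilde A_j=A_j$ on $V$ and $\tilde A_j^*=A_j^*$ on $Y_j$. No answer changes, so the output and its residual are as before.

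By Theorem 2b the new pencil is $12\gamma$-regular. Since $\|(x,W^*x)\chi_j\|\le3\sqrt{14}<12$, its eigenvector satisfies $|x_0^*u|\ge1/12$. The functional $\ell(f)=w^*x_j$ has norm at most 1, vanishes at the output, and satisfies $|\ell(u)|\ge1/12$.

*The initial distance.* Let $S$ multiply $x_0$ by $\sigma=\rho/12$ and fix its orthogonal complement. The given method, applied to $(T_1S,T_2S)$ with output $\hat x$, defines a method for $(T_1,T_2)$ with output $S\hat x$. Apply the preceding construction to the latter method.

The eigenvector $u'=S^{-1}u/\|S^{-1}u\|$ of $(T_1S,T_2S)$ makes an angle with $x_0$ whose tangent is at most $12\sigma$. With a suitable phase, $\|u'-x_0\|\le\rho$. Also $\|T_2Su'\|\ge\sigma/18$, and the residual of $\hat x$ is at least $\sigma c_0h=\rho\gamma$. The functional $\ell\circ S$ shows that $\operatorname{dist}(u',\mathbb C\hat x)\ge\sigma/12$.

It remains to check (2). Write $v\perp u'$ as $v'+tu'$ with $v'\perp x_0$. Then $Sv'=v'$ and $\operatorname{dist}(v',\mathbb Cu)\ge\|v'\|/12\ge\|v\|/12$. Hence $(T_1S,T_2S)$ is $\gamma$-regular. ∎

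Taking $\gamma=2\varepsilon/(c\rho)$ and using Theorem 1, we obtain the exact order.

**Corollary 1.** *Fix $0<\rho\le\frac12$. For admissible pencils with $\|u-x_0\|\le\rho$, the number of steps that a deterministic method needs to guarantee residual $\varepsilon$ is of order $\varepsilon^{-3}$ as $\varepsilon\to0$. The lower constant depends on $\rho$.*

**Corollary 2.** *Fix $0<\rho\le\frac12$, $0<a<1$ and $C>0$. No deterministic iteration using a bounded number of steps per iterate satisfies*

$$\operatorname{dist}(u,\mathbb Cx_n)\le C(1-a\gamma^2)^n$$

*for all $n$, all small $\gamma$, and all $\gamma$-regular pencils obeying (8).*

*Proof.* For $n$ a small fixed multiple of $\gamma^{-3}$, the right side tends to zero with $\gamma$. The left side can be kept at least $c\rho$. ∎

## V. Randomized Methods

The pencil of Theorem 3 is chosen after the method has run, which is not permitted against a randomized method. We now choose it at random, with $H=\mathbb C^m$. Let $W=U\Omega U^*$, where $U$ is Haar distributed and $\Omega$ is an independent diagonal matrix with independent entries uniform on $\mathbb T$. Terms $o(1)$ refer to $m\to\infty$ and are uniform in the other data.

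Our first task is to transfer Lemma 2 to this setting. Consider a list of at most $N$ vectors generated by a deterministic rule. Each entry is either *chosen*, as a function of its predecessors, or is the product of $B$ or $B^*$ with an earlier entry. There are at most $n\le N$ products of each kind. Let $V$ be the span of the list. For each chosen entry outside the span of its predecessors, let $e_i$ be its normalized component orthogonal to them.

**Lemma 3.** *If $N$ and $1/h$ are at most $m^{1/100}$, then with probability $1-o(1)$*

$$\sum_i\big(\|P_VWe_i\|^2+\|P_VW^*e_i\|^2\big)=O(hn+1).$$

*Proof.* Condition on $\Omega$ and reveal $U^*$ only on the span $Z$ of the entries so far. Each new entry reveals $U$ or $U^*$ on one vector determined by what is already known, so the unrevealed part remains Haar distributed. In particular, $U^*e_i$ is conditionally uniform on the sphere of $(U^*Z)^\perp$. We may realize it as the normalized projection of a new Gaussian vector $g_i$. The $g_i$ are then independent of each other and of $\Omega$, and $\mathbb E\|U^*e_i-g_i\|^2=O(N/m)$. Add further independent Gaussian vectors to make $N$ in all, and define

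$$\Phi\varphi=\sum_{i=1}^N\varphi_i(\Omega)g_i,\qquad\varphi=(\varphi_1,\dots,\varphi_N).$$

Then $U^*V\subset\Phi\mathcal V$, where $\mathcal V$ is a space as in Lemma 2 with $F=\mathbb C^N$.

Since $(1-r^2)\beta\bar\beta=\beta+\bar\beta-1$, we have $\mathcal V\subset\mathcal R^N$, where $\mathcal R$ is the fixed space spanned by $1,z,\bar z$ and the powers $\beta^k,\bar\beta^k$ with $k\le n$. An orthonormal basis of $\mathcal R$ consists of $1,z,\bar z$, the functions

$$\sqrt{1-r^2}\;z^2(z+r)^k(1+rz)^{-k-1},\qquad0\le k<n,$$

and their conjugates. All are bounded by $\sqrt{2/h}$. In this basis, $\Phi^*\Phi$ on $\mathcal R^N$ is an average of $m$ independent matrices with mean $I$, whose entries have variance $O(h^{-2})$. Thus

$$\mathbb E\|\Phi^*\Phi-I\|_F^2=O(N^4h^{-2}/m),$$

and $\|\Phi^*\Phi-I\|\le m^{-1/4}$ with probability $1-o(1)$. On this event, every unit vector $\varphi\in\mathcal R^N$ satisfies

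$$\|P_{\Phi\mathcal V}\Phi\varphi\|\le2\big(\|P_{\mathcal V}\varphi\|+m^{-1/4}\big).$$

Take $\varphi=z^{\pm1}\phi_i$, with $(\phi_i)$ the standard basis, so that $\Phi\varphi=\Omega^{\pm1}g_i$. Sum the squares and apply (7). Finally, $\sum_i\|U^*e_i-g_i\|^2\le1$ with probability $1-o(1)$, so $g_i$ may be replaced by $U^*e_i$. ∎

Next we give a condition under which a planted eigenvector goes unnoticed. Let $G_0$ be a Gaussian matrix and $u$ an independent uniform unit vector. We compare the *null* law $G=G_0$ with the *planted* law

$$G=G_0(I-uu^*)+\theta uu^*. \tag{9}$$

A deterministic procedure presents vectors $v_1,\dots,v_N$ adaptively. Each is of a prescribed type: *right*, answered by $Gv_t$, or *left*, answered by $G^*v_t$. The vectors of each type are orthonormal. Let $X_t$ and $Y_t$ be the spans of the right and left vectors before time $t$. The new information at time $t$ is

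$$p_t=(I-P_{Y_t})Gv_t\quad\text{(right)},\qquad p_t=(I-P_{X_t})G^*v_t\quad\text{(left)}.$$

Let $Z_t=\operatorname{span}(v_1,\dots,v_t,p_1,\dots,p_{t-1})$, which contains all earlier answers. Let $q_t$ be the unit vector along $(I-P_{Z_t})p_t$, and define

$$\Xi=\sum_{s,t\text{ of the same type}}|q_s^*v_t|^2.$$

**Lemma 4.** *If $N\le m^{1/100}$, the total variation distance between the null and planted laws of $(p_1,\dots,p_N)$ is at most*

$$\mathbb P_{\rm null}\big(\Xi>\tfrac1{200}\log m\big)+o(1).$$

*Proof.* Under the null law, $p_t$ is conditionally a Gaussian vector projected off $Y_t$ or $X_t$. Under the planted law, condition on $u$ as well. Let $\hat u$ be the unit vector along $\tilde u=(I-P_{X_t})u$. The vector $G\tilde u=\theta u-GP_{X_t}u$ is then known, and the unobserved block of $G$ is Gaussian. With a new Gaussian vector $g_t$ we have

$$\begin{aligned}
p_t&=(I-P_{Y_t})\big[(\hat u^*v_t)G\hat u+(1-|\hat u^*v_t|^2)^{1/2}g_t\big]&&\text{(right)},\\
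p_t&=\big((G\hat u)^*v_t\big)\hat u+(I-P_{X_t}-\hat u\hat u^*)g_t&&\text{(left)}.
\end{aligned} \tag{10}$$

These transition laws are equivariant under unitary operators fixing $Z_t$ pointwise. By induction, given the history and $P_{Z_t}u$, the direction $w$ of $(I-P_{Z_t})u$ is uniform in $Z_t^\perp$.

*Coupling.* Put $\tau=m^{-1/3}$, and call $t$ *calm* if $\|P_{Z_t}u\|\le\tau$ and $\|GP_{X_t}\|\le5$. We claim that at a calm time the law of $p_t$, given the history and $P_{Z_t}u$, is within $O(m^{-1/6})$ of its null law.

Both laws are invariant under rotations of $Z_t^\perp$. It therefore suffices to compare the laws of

$$\big(P_{Z_t}p_t,\ m\|(I-P_{Z_t})p_t\|^2\big),$$

and by convexity we may fix $u$ in doing so. By (10), the first component is normal on $Z_t\ominus Y_t$ or $Z_t\ominus X_t$, with mean $O(\tau^2)$ and covariance $(I+O(\tau^2))/m$. Its distance from the null law is $O(\sqrt m\,\tau^2)$.

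The second component has the form

$$m|w^*p_t|^2+(1-O(\tau^2))\Gamma.$$

Here $\Gamma$ has the gamma distribution of shape $m-\dim Z_t-1$ and is independent of $(P_{Z_t}p_t,w^*p_t)$. Also $\mathbb E|w^*p_t|^2=O(\tau^2)$. The same description holds under the null law. Translating $\Gamma$ by $a$ changes its law by $O(|a|/\sqrt m)$, and multiplying it by $1-O(\tau^2)$ changes its law by $O(\sqrt m\,\tau^2)$. In both cases we may thus replace the second component by $\Gamma$ at a cost $O(\sqrt m\,\tau^2)=O(m^{-1/6})$. This proves the claim.

By successive maximal couplings, construct a null run and a planted run which agree as long as all times have been calm, except on an event of probability $O(Nm^{-1/6})=o(1)$. It remains to show that, outside another event of probability $o(1)$, all times are calm whenever the null run has $\Xi\le\frac1{200}\log m$.

*Growth of the overlap.* Put $\nu=m^{-2/5}$. Let $e_t$ be the normalized component of $v_t$ orthogonal to all earlier vectors and answers, or zero if there is none. By Markov's inequality, with probability $1-O(N^2m^{-1/5})$ we have $\|p_t-q_t\|\le\nu$ throughout the null run, and

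$$|u^*e_t|\le\nu,\qquad|u^*(I-P_{Y_t})g_t|\le\nu$$

throughout the planted run. By (4) we may also assume that $\|G\|\le5$.

The first time is then calm. Suppose that all times up to $t$ are calm, and write $b_s=u^*q_s$. The $q_s$ and the nonzero $e_s$ are orthonormal, so

$$u^*v_t=\sum_{s<t}(q_s^*v_t)b_s+O(N\nu). \tag{11}$$

If $t$ is right, (10) gives

$$b_t=\theta u^*v_t+O(\nu). \tag{12}$$

If $t$ is left, we have $u^*p_t=(G\tilde u)^*v_t$. For every earlier right time $s$, the difference $Gv_s-p_s$ lies in $Y_s$, which is orthogonal to $v_t$. Hence

$$b_t=\theta u^*v_t-\sum_{s<t,\ s\text{ right}}(u^*v_s)(p_s^*v_t)+O(\nu). \tag{13}$$

Combining (11)–(13), we obtain $b_t=\sum_{s<t}Q_{ts}b_s+O(N\nu)$, where

$$Q_{ts}=\begin{cases}(\theta-\theta^{-1})\,q_s^*v_t&\text{if }t\text{ is left and }s\text{ is right},\\ \theta\,q_s^*v_t&\text{otherwise.}\end{cases}$$

Since $q_s^*v_t=0$ for $s\ge t$, this formula defines a strictly lower triangular matrix.

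Write $Q=Q_0+Q_1$, where $Q_0$ contains the entries of different types and $Q_1$ those of equal type. By orthonormality, the two blocks of $Q_0$ have norms at most $\theta$ and $\theta-\theta^{-1}$. Therefore $\|Q_0^2\|\le\frac14$ and $\|(I-Q_0)^{-1}\|\le3$. Moreover, $\|Q_1\|_F^2\le\theta^2\Xi$. Applying (3) to $(I-Q_0)^{-1}Q_1$ gives

$$\|(I-Q)^{-1}\|\le5e^{6\Xi}\le5m^{0.03}.$$

It follows that

$$\|P_{Z_{t+1}}u\|=O(m^{0.03}N^{3/2}\nu)=O(m^{-0.355}),$$

which is less than $\tau$ for large $m$. So $t+1$ is calm, and the induction is complete. ∎

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$ and $d\ge\varepsilon^{-C}$. For every randomized method taking $n\le c\,\varepsilon^{-3}\log d$ steps there is an $\varepsilon$-regular pencil of $2d\times d$ matrices, with $\|T_2u\|\ge1/18$, on which the output has residual at most $\varepsilon$ with probability at most $\frac14$.*

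*Proof.* Take $h=2\varepsilon/c_0$ and $m=\lfloor d/(2K)\rfloor$. The pencil (5) has $2Km$ columns and $(3K+1)m$ rows. To reach the stated size, add a direct summand $T_1x=(x,0)$, $T_2x=(0,x)$ and some zero rows. These known blocks do not affect the conclusions of Theorem 2.

As before, append a step which applies the pencil to the output. Success is then determined by the vectors presented and their answers. For suitable $c$ and $C$ we have $m\ge\sqrt d$, and both $1/h$ and the number $O(K(n+1))$ of vectors used below are at most $m^{1/100}$.

Under $\mathbb P_{\rm null}$ let the $A_j$ be independent Gaussian matrices, independent of $W$. Under $\mathbb P_j$ replace $G=WA_j$ by the planted matrix (9). By (4) and Theorem 2a, the method succeeds under $\mathbb P_{\rm null}$ with probability $o(1)$. By Theorem 2b, the pencil has the asserted properties under $\mathbb P_j$ with probability $1-o(1)$.

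We may answer the steps by presenting orthonormal vectors to each $A_j$, and to each $A_j^*$. To do so, orthogonalize each vector against its predecessors, and substitute a new direction if nothing remains.

Condition on $W$, on the $A_k$ with $k\ne j$, and on the random variable of the method. These are independent of $G=WA_j$ under both laws. The method is then a procedure of the kind treated in Lemma 4, since

$$A_jx=W^*Gx,\qquad A_j^*y=G^*(Wy).$$

Denote its quantity $\Xi$ by $\Xi_j$.

We estimate $\sum_j\Xi_j$ under $\mathbb P_{\rm null}$. List, in order, all vectors presented to any of the operators, and all answers from $B$ and $B^*$. For each product with $A_j$ or $A_j^*$, list also its new part $\phi$: the answer projected off the vectors previously presented to the adjoint operator. Given all the $A_j$ and the random variable of the method, this is a list as in Lemma 3, with each $\phi$ a chosen entry.

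On the other hand, given $W$ and the past, $\phi$ is a Gaussian vector projected off at most $n+1$ directions. Its mean square distance from the corresponding unit vector $e_i$ of Lemma 3 is therefore $O(m^{-0.99})$. The same bound holds for the mean square of $\|p_s-q_s\|$ in Lemma 4.

For a right time $s$ we have $p_s=W\phi$, and all right vectors lie in $V$. For a left time we have $p_s=\phi$, and all left vectors lie in $WV$. Distinct products correspond to distinct $e_i$. Hence, with probability $1-o(1)$,

$$\sum_{j\in\Lambda}\Xi_j\le2\sum_i\big(\|P_VWe_i\|^2+\|P_VW^*e_i\|^2\big)+1=O(hn+1).$$

Consequently,

$$\frac1K\sum_{j\in\Lambda}\mathbb P_{\rm null}\big(\Xi_j>\tfrac1{200}\log m\big)=O\Big(\frac{hn+1}{K\log m}\Big)+o(1).$$

Since $K\ge h^{-2}$, the right side is at most $\frac1{10}$ when $c$ is small enough. By Lemma 4 there is a $j$ for which the method succeeds under $\mathbb P_j$ with probability at most $\frac15$. Discard the pencils that lack the asserted properties, and average over the rest. The theorem follows. ∎

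**Corollary 3.** *For $\varepsilon$ and $d$ as in Theorem 4, the number of steps needed to reach residual $\varepsilon$ with probability at least $\frac12$ on every admissible $2d\times d$ pencil is of order $\varepsilon^{-3}\log d$.*

*Remark 1.* The cost is the number of distinguishable shifts multiplied by the cost of one shift. For example, if $\lambda$ is known to be real, take a real net in Theorem 1 and $\Lambda=\{j\in\mathbb Z:|hj|\le1\}$ in Section III. Then $K$ is of order $1/h$, and the same proofs give Corollaries 1 and 3 with $\varepsilon^{-2}$ in place of $\varepsilon^{-3}$.

*Remark 2.* Some lower bound on $d$ is necessary in Theorem 4, because $d$ steps determine the pencil. We have not tried to minimize the exponent $C$. The examples are overdetermined, and we claim no cubic bound for square matrices. The results are also consistent with the local theorem of [10]. They show that the neighborhood on which its rate holds must shrink with $\gamma$, however the deterministic iteration is modified.

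## References

1. Bai, Z. D., Yin, Y. Q.: Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. Probab. Theory Related Fields 73, 555–569 (1986)
2. Bhatia, R., Davis, C., McIntosh, A.: Perturbation of spectral subspaces and solution of linear operator equations. Linear Algebra Appl. 52/53, 45–67 (1983)
3. Boutry, G., Elad, M., Golub, G. H., Milanfar, P.: The generalized eigenvalue problem for nonsquare pencils using a minimal perturbation approach. SIAM J. Matrix Anal. Appl. 27, 582–601 (2005)
4. Carleman, T.: Zur Theorie der linearen Integralgleichungen. Math. Z. 9, 196–217 (1921)
5. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. J. ACM 71 (2024)
6. Chou, A. W.: On the optimality of Krylov information. J. Complexity 3, 26–40 (1987)
7. Dereziński, M., Epperly, E. N., Meyer, R. A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
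8. Haagerup, U., Thorbjørnsen, S.: A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. Ann. of Math. 162, 711–775 (2005)
9. Kuczyński, J.: On the optimal solution of large eigenpair problems. J. Complexity 2, 131–162 (1986)
10. McCormick, S. F.: An iterative procedure for the solution of constrained nonlinear equations with application to optimization problems. Numer. Math. 23, 371–385 (1975)
11. Nemirovsky, A. S., Yudin, D. B.: Problem complexity and method efficiency in optimization. New York: Wiley 1983
12. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. Proc. 50th ACM Symposium on Theory of Computing (2018)
13. Wright, T. G., Trefethen, L. N.: Pseudospectra of rectangular matrices. IMA J. Numer. Anal. 22, 501–519 (2002)
14. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Matrix-vector complexity of low-rank approximation. arXiv:2609.35840 (2026)
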